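# ON CYCLING IN THE DIAGONALIZED OPTIMAL DESIGN OF BEAMS: A SHARP THRESHOLD AND A log log LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kirjner Neto and Polak solve beam design problems by a method of centers that halves the mesh size $\Delta$ whenever a step gains less than $\varepsilon\Delta^s$. Their 1994 memorandum asserts that all accumulation points are stationary, for every $s\in(0,1)$. We show that, over their class of cantilever problems, this holds if and only if $s<1/2$. For each $s\in[1/2,1)$ we construct a minimum volume problem, with one specially designed $C^\infty$ constraint, on which the algorithm cycles and accumulates at a strictly feasible, nonstationary design. We also determine how often the algorithm can lose all the progress made from a design that is nonstationary by a fixed margin. In $n$ iterations this happens at most $\log\log n/\log(1/s)+O(1)$ times, and the example attains the bound up to an additive constant.

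**Key Words:** optimal design, consistent approximations, mesh refinement, method of centers, counterexample, lower bound.

**AMS subject classification.** primary 65K10; secondary 49Q10

## 1. INTRODUCTION

An optimal design problem is usually solved on a sequence of meshes, and some rule must decide when to pass from one mesh to the next. The theory of consistent approximations [6, 7] supplies such a rule: refine when the gain from one iteration falls below a tolerance. In that theory the tolerance eventually dominates the discretization error.

In [4], Kirjner Neto and Polak apply this theory to Euler-Bernoulli beams, using the phase I-phase II method of [8]. They relax the constraints by a multiple of $\Delta^{1/2}$ to obtain epiconvergence, and they use the tolerance $\varepsilon\Delta^s$, with $s\in(0,1)$. Theorem 5.4 of [4] states that every accumulation point is stationary. For $s\ge1/2$, however, the tolerance need not dominate the relaxation. One might expect this to be harmless, because the mesh size is halved at each refinement and the errors are therefore summable.

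We show that it is not harmless. Each refinement tightens the constraint, and removing an arbitrarily small violation can raise the cost by a fixed amount. We count the resulting *setbacks*, in which the cost climbs back to its value at an earlier iterate that was nonstationary by a fixed margin. For the cantilever problems of [4], the worst case behavior is as follows.

| Exponent | Setbacks in $n$ iterations | Nonstationary accumulation points |
|---|---|---|
| $0<s<1/2$ | $O(1)$ | impossible |
| $1/2\le s<1$ | $\log\log n/\log(1/s)+O(1)$ | possible |
| $s=1$ | $(2+o(1))\log_2 n$ | possible |

Our examples satisfy the additional hypothesis of [4, Corollary 3.13], which excludes infeasible stationary points. On the other hand, a constraint qualification at all designs where the constraint is exactly active restores the theorem throughout this range of $s$.

The first row of the table is essentially Polak's argument [6, 7]. The other two rows are our contribution. The use of a spiral to defeat a descent method goes back to Curry [3]; see also [1] and, for convex constructions, [2]. In the spiral examples for gradient methods, and in the recent variable smoothing examples of [9], the iterates fail to converge but their accumulation points remain stationary. Here stationarity itself fails. In the example of [5] an algorithm converges to a nonstationary point, whereas ours repeatedly passes one with full steps. All references to [4] are to the 1994 memorandum; we make no claim about its later journal version.

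Section 2 describes the problem and the algorithm, and Section 3 proves the upper bounds. The example is constructed in Section 4 and analyzed in Section 5.

## 2. THE DESIGN PROBLEM AND THE DIAGONALIZED ALGORITHM

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L_2[0,L]$. The admissible depth functions form the compact convex set
$$H=\{h\in C[0,L]\mid 0<\alpha\le h\le\beta,\ |h'|\le\gamma\text{ a.e.}\}.$$
The shear force, bending moment and deflection of the cantilever satisfy
$$V'=-(m-Kh),\quad M'=-V,\quad y''=c_EM/h^3,\quad V(L)=M(L)=y(0)=y'(0)=0,$$
where $K\ge0$ and $c_E>0$. For $j=0,\dots,q$, put $\phi^j(h,x)=\tilde\phi^j(h(x),M(x),V(x),y(x),x)$. For $j\ge1$, put $\psi^j(h,x)=\phi^j(h,x)-r^j(x)$. The design problem is
$$\min\Big\{f(h)=\int_0^L\phi^0(h,x)\,dx\ \Big|\ h\in H,\ \psi(h)=\max_{j\ge1,\,x}\psi^j(h,x)\le0\Big\}.\tag{2.1}$$

**Assumption 2.1** [4, Assumption 3.1]. The load $m$ is piecewise Lipschitz with finitely many discontinuities. The functions $\tilde\phi^j$ and $r^j$ have Lipschitz derivatives, the $r^j$ are positive, and (2.1) is feasible. □

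Let $\Delta_N=L/N$ and $x_k=k\Delta_N$. Let $H_N$ consist of the elements of $H$ that are affine between consecutive nodes. The discrete state is given by
$$V_k=V_{k+1}+\Delta_N(m-Kh)(x_{k+1}),\qquad M_k=M_{k+1}+\Delta_NV_{k+1},\tag{2.2a}$$
$$y_{k+1}=y_k+\Delta_Ny'_k,\qquad y'_{k+1}=y'_k+\Delta_Nc_EM_k/h(x_k)^3,\tag{2.2b}$$
with the same boundary values. Substitution into $\tilde\phi^j$ defines $\phi^j_N(h,x_k)$, and
$$f_N(h)=\Delta_N\sum_{k=0}^{N-1}\phi_N^0(h,x_k),\qquad \psi^j_N=\phi^j_N-(1+\Delta_N^{1/2})r^j,\qquad \psi_N(h)=\max_{j,k}\psi_N^j(h,x_k).$$
Given $\omega>0$, define
$$F_N(h,h')=\max\{f_N(h')-f_N(h)-\omega\psi_N(h)_+,\ \psi_N(h')-\psi_N(h)_+\},$$
$$T_N(h,d)=\max\Big\{Df_N(h;d)-\omega\psi_N(h)_+,\ \max_{j,k}[\psi_N^j(h,x_k)+D\psi_N^j(h,x_k;d)]-\psi_N(h)_+\Big\},$$
$$\theta_N(h)=\min_{h+d\in H_N}\ T_N(h,d)+\tfrac12\|d\|^2.\tag{2.3}$$
The optimality function $\theta\le0$ is defined in the same way from $f$, $\psi^j$ and $H$. A design is *stationary* if $\theta(h)=0$.

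We use the following consequences of Lemmas 3.2 and 3.6 and Theorems 3.10 and 3.12 of [4].

**Lemma 2.2.** (a) $|f_N-f|+|\psi_N-\psi|\le C\Delta_N^{1/2}$ on $H_N$.

(b) As $N\to\infty$, the nodal values of $\psi_N^j(h,\cdot)-\psi^j(h,\cdot)$, and their differentials in the directions $h'-h$, tend to zero uniformly in $h,h'\in H_N$.

(c) The function $\theta$ is continuous, and $\limsup\theta_N(h_N)\le\theta(h)$ whenever $h_N\in H_N$ and $h_N\to h$ along a sequence $N\to\infty$. □

**Algorithm 2.3** [4, Algorithm 5.3].

*Parameters.* $a,b\in(0,1)$, $\omega,\varepsilon>0$, and $s\in(0,1]$.

*Data.* An integer $N$ and $h_0\in H_N$. Set $i=0$.

*Step 1.* Compute the minimizer $d$ in (2.3) at $h_i$. Find the largest $\lambda\in\{1,b,b^2,\dots\}$ such that $F_N(h_i,h_i+\lambda d)\le a\lambda\theta_N(h_i)$.

*Step 2.* If $F_N(h_i,h_i+\lambda d)\le-\varepsilon\Delta_N^s$, *accept* the step: set $h_{i+1}=h_i+\lambda d$ and $N_i=N$, and increase $i$ by one. Otherwise double $N$. Return to Step 1. □

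We have included the endpoint $s=1$ and corrected evident misprints in [4]. The bounds $r^j$ are missing from its (3.14) and (5.8), its (5.16b) gives a point instead of a displacement, and the arguments in its (5.16c) are transposed. The printed algorithm also skips the test when $\theta_N=0$, which would freeze the mesh. That case never occurs in our example.

**Definition 2.4.** Let $\delta>0$. An index $i$ is *bad* if $\theta(h_i)\le-\delta$, and $\mathcal B_\delta(n)$ is the number of bad indices $i\le n$. A pair $i<j$ is a *setback* if $i$ is bad and $f(h_j)\ge f(h_i)$. Pairs form a *chain* if $i_1<j_1\le i_2<j_2\le\cdots$. We let $\mathcal S_\delta(n)$ be the largest length of a chain of setbacks with all indices at most $n$. □

Clearly $\mathcal S_\delta\le\mathcal B_\delta$. For $n\ge3$, put
$$\Lambda_s(n)=\begin{cases}0,&0<s<1/2,\\ \log\log n/\log(1/s),&1/2\le s<1,\\ 2\log_2n,&s=1.\end{cases}$$

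## 3. UPPER BOUNDS

Throughout this section Assumption 2.1 holds, and Algorithm 2.3 constructs an infinite sequence. Constants may depend on the problem, the run and $\delta$. Put
$$t_i=\Delta_{N_i}^{1/2},\quad f_i=f_{N_i}(h_i),\quad P_i=\psi_{N_i}(h_i)_+,\quad D_i=-F_{N_i}(h_i,h_{i+1})\ge\varepsilon t_i^{2s}.$$
By Lemma 2.2(a), there is a constant $C_0$ such that
$$f_{i+1}\le f_i+\omega P_i-D_i+E_i,\qquad P_{i+1}\le(P_i-D_i+E_i)_+,\tag{3.1}$$
where $E_i=C_0t_i$ if $N_{i+1}>N_i$, and $E_i=0$ otherwise. Each refinement doubles $N$, so $\sum_{l\ge i}E_l\le4C_0t_i$. Summing the second inequality gives
$$P_j+\sum_{i\le l<j,\ P_{l+1}>0}D_l\le P_i+4C_0t_i\qquad(i\le j).\tag{3.2}$$

**Lemma 3.1.** We have $N_i\to\infty$. For every $\delta>0$ there is a $c>0$ such that $D_i\ge4c$ for all sufficiently large bad $i$.

*Proof.* If $N_i$ were bounded, $D_i$ would be bounded away from zero. Then (3.2) would give $P_i=0$ eventually, and (3.1) would give $f_i\to-\infty$, which is impossible.

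By (2.2) and Assumption 2.1, the functions $f_N$ and $\psi_N^j$ have derivatives that are Lipschitz in the sup-norm, uniformly in $N$. The function $T_N(h,\cdot)$ is convex and vanishes at $0$. Hence the direction in Step 1 satisfies
$$F_N(h,h+\lambda d)\le\lambda\theta_N(h)+C\lambda^2\qquad(0\le\lambda\le1).$$
It follows that the computed step satisfies
$$F_N(h,h+\lambda d)\le-a|\theta_N(h)|\min\{1,\ b(1-a)|\theta_N(h)|/C\}.\tag{3.3}$$
Finally, compactness and Lemma 2.2(c) give $\theta_{N_i}(h_i)\le-\delta/2$ for all large bad $i$. □

**Theorem 3.2.** For every $\delta>0$ there is a constant $C$ such that, for all $n\ge3$,
$$\mathcal S_\delta(n)\le\Lambda_s(n)+C,\qquad \mathcal B_\delta(n)\le C(1+\Lambda_s(n)).$$
In particular, all accumulation points are stationary if $s<1/2$.

*Proof.* We may suppose that there are infinitely many bad indices. By Lemma 3.1 and (3.2), all but finitely many of them satisfy $P_{i+1}=0$. Applying (3.2) from these indices shows that $P_j\to0$. Hence, for some $i^*$,
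$$P_{i+1}=0,\qquad f_{i+1}\le f(h_i)-3c\qquad\text{for all bad }i\ge i^*.\tag{3.4}$$

Call a pair $i^*\le i<j$ a *return* if $i$ is bad and $f(h_j)\ge f(h_i)-c$. After increasing $i^*$, we obtain from (3.1) and (3.4) that every return satisfies
$$\omega\sum_{l=i+1}^{j-1}P_l\ge c.\tag{3.5}$$
Apply (3.2) from the index $i+1$. Each $P_l$ in (3.5) is at most $4C_0t_i$, and at most $4C_0t_i/(\varepsilon t_j^{2s})$ of them are nonzero. All of them vanish if $N_j=N_i$. Therefore
$$1/t_i\le Cj,\qquad t_j\le Ct_i^{1/s},\qquad t_j\le2^{-1/2}t_i.$$

Consider a chain of $p$ returns with indices at most $n$, and put $w_k=\log(1/t_{i_k})$. Then $w_1\ge\log(1/t_0)$, and
$$w_p\le\log n+C,\qquad w_{k+1}\ge w_k/s-C,\qquad w_{k+1}\ge w_k+\tfrac12\log2.$$
The first and third inequalities give $p\le2\log_2n+O(1)$.

If $s<1$, then $w_k-Cs/(1-s)$ exceeds $1$ after a bounded number of terms. From then on it grows by a factor of at least $1/s$ at each term. Thus $p\le\log\log n/\log(1/s)+O(1)$.

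If $s<1/2$, then $D_l\ge E_l$ for large $l$. By (3.1) and (3.4), $P_l=0$ eventually, and (3.5) shows that $p$ is bounded.

In every case $p\le\Lambda_s(n)+O(1)$. Setbacks with $i\ge i^*$ are returns, which proves the first bound. For the second, cover $f(H)$ by finitely many intervals of length $c$. Consecutive bad indices beyond $i^*$ whose costs lie in the same interval form a chain of returns. □

The next result identifies a degeneracy that every counterexample must have.

**Proposition 3.3.** Suppose that for each $h\in H$ with $\psi(h)=0$ there is an $h'\in H$ such that
$$\max_{j,x}[\psi^j(h,x)+D\psi^j(h,x;h'-h)]<0.$$
Then $\theta(h_i)\to0$ for every $s\in(0,1]$.

*Proof.* Otherwise there are infinitely many bad indices for some $\delta$, so $P_i\to0$ and (3.4) holds. Accumulation points of the iterates with $P_i>0$ satisfy $\psi=0$. By compactness, interpolation and Lemma 2.2(b), there is a $c_1>0$ with the following property. For each large $i$ with $P_i>0$, some $h'\in H_{N_i}$ makes all the linearized discrete constraints at most $-c_1$.

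Testing (2.3) with a small fixed multiple of $P_i(h'-h_i)$ gives $P_i\le C|\theta_{N_i}(h_i)|$. By strong convexity, the computed direction satisfies $\|d\|^2\le2|\theta_{N_i}(h_i)|$. The Taylor remainder of $f_N$ is $O(\|d\|^2)$ uniformly in $N$, by (2.2) and the inequality
$$\Delta_N\sum_kd(x_k)^2\le6\|d\|^2\tag{3.6}$$
for piecewise affine $d$. Thus the step raises $f_{N_i}$ by at most $\lambda\omega P_i+C\lambda^2\|d\|^2\le C'D_i$.

Together with (3.1), this gives, for all large $i$,
$$f_{i+1}-f_i\le C\min\{P_i,D_i\}+E_i.$$
Since $\min\{P_i,D_i\}\le P_i-P_{i+1}+E_i$, the right side is summable. The infinitely many drops in (3.4) now force $f_i\to-\infty$, a contradiction. □

## 4. A MINIMUM VOLUME CANTILEVER

**Theorem 4.1.** Let $s\in[1/2,1]$, $a,b\in(0,1)$ and $\omega,\varepsilon>0$. There are a problem satisfying Assumption 2.1, a $\delta>0$, an initial mesh $N$, and a nonempty relatively open set of initial designs in $H_N$, with the following properties.

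(a) The cost is $f(h)=\int_0^Lh$, and the only load is the weight of the beam. There is one constraint, with $\tilde\phi^1\in C^\infty$ and $r^1$ constant. No infeasible design is stationary.

(b) From each of these initial designs, Algorithm 2.3 constructs an infinite sequence with an accumulation point $\hat h$ such that $\psi(\hat h)<0$ and $\theta(\hat h)\le-\delta$.

(c) For these sequences, $\mathcal S_\delta(n)\ge\Lambda_s(n)-O(1)$ if $s<1$, and $\mathcal S_\delta(n)\ge(1-o(1))\Lambda_1(n)$ if $s=1$. □

We construct the problem and prove (a) in this section. Parts (b) and (c) are proved in Section 5.

**Reduction to the plane.** Measuring depth and length in different units, take
$$L=K=1,\quad m=0,\quad\alpha=1,\quad\beta=99,\quad\gamma=20.$$
Let $e_1=1$ and $e_2=\sqrt{12}(x-\frac12)$, and put $z(h)=(\langle h,e_1\rangle-50,\langle h,e_2\rangle)$. We write points of the plane as $(u,v)$, with $u$ increasing *upward* and $v$ increasing *to the right*.

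Given $g\in C_c^\infty(\mathbb R^2)$ and $R\ge1$, set
$$\tilde\phi^0=h,\qquad\tilde\phi^1=R+g\big(-V-50,\ \sqrt{12}(V/2-M)\big)-Qx,\qquad r^1=R.$$
The functions $V$ and $M$ are linear in $h$. For $h$ in $H$ or $H-H$ they are uniformly bounded and uniformly Lipschitz in $x$, as are their discrete counterparts. Hence we can choose $Q$ so large that all maxima over $x$ or $x_k$ in Section 2, including the linearized ones, are attained at $x=0$. Then
$$\psi(h)=g(z(h)),\qquad\psi_N(h)=g(z_N(h))-\rho(N),\qquad\rho(N)=RN^{-1/2},$$
where $z_N(h)=(-V_0-50,\sqrt{12}(V_0/2-M_0))$ and
$$V_0=-\Delta_N\sum_{k=1}^Nh(x_k),\qquad M_0=-\Delta_N^2\sum_{k=1}^N(k-1)h(x_k).$$
We write $\tau(N)=\varepsilon N^{-s}$ for the tolerance.

Choose $p_0,p_1,p_2$, piecewise affine on the mesh, so that $f_N(h)=\langle p_0,h\rangle$ and $z_N(h)=(\langle p_1,h\rangle-50,\langle p_2,h\rangle)$. The quadrature weights differ from the exact ones by $O(\Delta_N^2)$ at interior nodes and by $O(\Delta_N)$ at the two end nodes. By (3.6),
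$$\|p_0-e_1\|+\|p_1-e_1\|+\|p_2-e_2\|\le C\rho(N).\tag{4.1a}$$
In particular, $|z_N-z|\le C\rho(N)$ on $H_N$. If $z_N(h)=(u,v)$, we also have
$$|f_N(h)-50-u|=\Delta_N|h(1)-h(0)|\le20\Delta_N.\tag{4.1b}$$

The iterates need not remain affine, and their slope constraints may become active. The next lemma controls both effects; its proof is in the Appendix. Let $e(h)$ be the $L_2$ distance from $h$ to the affine functions, and put $\kappa(t)=\omega t_++\min\{t,0\}$.

**Lemma 4.2.** Let $\nu>0$ be sufficiently small, depending only on $\omega$. Suppose that $\|g\|_{C^2}\le\nu$ and $\rho(N)\le\nu$. Let $h\in H_N$ satisfy $e(h)\le\nu$ and $z_N(h)\in[-2,2]^2$. Let $d$ minimize (2.3), evaluate $\nabla g=(g_u,g_v)$ at $z_N(h)$, and put
$$\Psi=\psi_N(h),\quad\Gamma=|\Psi|+|\nabla g|,\quad(\dot u,\dot v)=z_N(h+d)-z_N(h),\quad F=F_N(h,h+d).$$
Then Step 1 selects $\lambda=1$, and, with constants depending only on $\omega$,
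$$\dot u=\min\{-g_u,\kappa(\Psi)\}+O((\rho(N)+\Gamma)\Gamma),\tag{4.2a}$$
$$\dot v=-\sigma g_v+O(\rho(N)\Gamma),\qquad\sigma=1+O(\nu),\tag{4.2b}$$
$$e(h+d)\le e(h)+C\rho(N)\Gamma,\tag{4.2c}$$
$$F=(1+O(\nu))\big(\min\{\Psi,0\}+g_u\dot u+g_v\dot v\big),\tag{4.2d}$$
$$F\le(1-C\Gamma)\Psi\le\Psi/2\quad\text{if }\Psi\le0.\tag{4.2e}$$
□

The function $g$ will consist mainly of nested ridges of rapidly decreasing height. The iterate descends the right side of a square until a ridge stops it. Refinement makes it infeasible. It then follows the ridge around the other three sides and is released above the next ridge.

**Profiles.** We fix the following $C^\infty$ functions.

(i) Let $W(X,Y)=\chi(X)+(\hat\chi(X)-\chi(X))\iota(Y)$, where $0\le\chi\le\hat\chi\le1$. Here $\chi=1$ on $[-1,1]$ and is supported in $[-2,2]$, while $\hat\chi=1$ on $[-2,6]$ and is supported in $[-7,7]$. The function $\iota$ is nonincreasing, equals $1$ for $Y\le20$, and vanishes for $Y\ge21$.

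(ii) Let $U(X,Y)=U_1(X)U_2(Y)$. Here $U_1=0$ for $X\le0$ and $U_1'>0$ for $X>0$, while $U_2\ge0$ is supported in $[10,15]$ and positive on $[12,13]$. Scale $U$ so that $U,|\nabla U|\le1/100$ for $|X|\le8$. Let $c_0>0$ be the minimum of $U_X$ on $[1/10,5]\times[12,13]$.

(iii) Let $\zeta=1$ on $(-\infty,0]$, with $\zeta$ concave on $(-\infty,1]$, $\zeta(1)=0$, $\zeta\le0$ on $[1,2]$, and $\zeta=0$ on $[2,\infty)$. Concavity gives $-\zeta'\ge1-\zeta$ on $[0,1]$.

(iv) Let $B(u,v)=B_1(u)B_2(v)$ be a product of cutoff functions. Here $B_1=1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$, while $B_2=1$ on $[\frac12,2]$ and is supported in $[0,3]$.

We also fix a $C^\infty$ convex rounding of a right angle. It has curvature at most $1/20$ and agrees with the legs beyond distance $40$ from the vertex.

**Scales.** We choose a small $\nu$, and then small $\eta$ and $\delta$, depending only on $\omega$ and the profiles. We set $R=\max\{1,\varepsilon/\eta^2\}$, and choose a large integer $k_0$ last. Since $s\ge1/2$,
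$$\tau(N)\le\eta^2\rho(N)\qquad\text{for all }N.\tag{4.3}$$

Define meshes $J_k$ for $k\ge k_0$, writing $\rho_k=\rho(J_k)$ and $\tau_k=\tau(J_k)$. Let $J_{k_0}=2^{k_0}$. Let $J_{k+1}$ be the first of $2J_k,4J_k,\dots$ for which $2^{s/2}\tau_{k+1}\le\eta^2\rho_k^2$.

If $J_{k+1}=2J_k$, put $\eta_k=\eta$. Otherwise define $\eta_k>0$ by $\eta_k^2\rho_k^2=2^{s/2}\tau_{k+1}$. Then $\eta/2\le\eta_k\le\eta$, and
$$\eta_k^2\rho_k^2\ge2^{1/4}\tau_{k+1},\qquad \eta_k^2\rho_k^2\le2^{-1/4}\tau(N)\quad\text{if }2J_k\le N\le J_{k+1}/2.\tag{4.4}$$
Put $L_k=1+1/k$ and $\ell_k=k^{-3}$. Since $J_k\ge2^k$, the numbers $\rho_k$ tend to zero faster than every power of $\ell_k$.

**Ridges.** Write $\ell=\ell_k$. The $k$-th *track* arrives from $v=+\infty$ along a horizontal ray and joins, in order, the points
$$(-L_k-100\ell,\ L_k-4\ell),\quad(-L_k+100\ell,\ L_k-4\ell),\quad(-L_k+100\ell,\ -L_k),$$
$$(L_k,\ -L_k),\quad(L_k,\ L_{k+1}),\quad(L_k-100\ell,\ L_{k+1}).$$
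Round its five corners by copies of the fixed rounding, scaled by $\ell$. The $k$-th *tube* is its normal neighborhood of half-width $8\ell$. The tubes are disjoint because $L_k-L_{k+1}\gg\ell_k$, and they miss the support of $B$.

In the tube, let $\ell Y$ be the arclength coordinate and $\ell X$ the signed distance from the track. Normalize them so that, on the first vertical leg,
$$X=(v-L_k)/\ell+4,\qquad Y=(u+L_k)/\ell.\tag{4.5}$$
Let $Y_k$ be the value of $Y$ at $(L_k-50\ell,L_{k+1})$, so that $\ell Y_k\le7$. Define
$$G_k=\big[\rho_k-\tau_k-\eta_k\rho_k\ell\,(Y-U(X,Y))\big]\,W(X,Y)\,\zeta(Y-Y_k)\tag{4.6}$$
in the tube, and $G_k=0$ elsewhere. Finally, let $g$ be the function
$$-2\delta B^2+\sum_{k\ge k_0}G_k$$
multiplied by a smooth cutoff that equals $1$ for $v\le7$ and $0$ for $v\ge8$.

On $v\le8$, the $C^p$ norm of $G_k$ is at most $C_p\rho_k\ell_k^{-p}$, which is summable for each $p$. Hence $g\in C_c^\infty$. Moreover, $\|g\|_{C^2}\le\nu$ when $\delta$ is small and $k_0$ is large.

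*Proof of Theorem 4.1(a).* The affine design with $z(h)=(0,1)$ is strictly feasible, so Assumption 2.1 holds.

Let $h\in H$ be infeasible, and write $z(h)=(u,v)$. The slope bound gives $|v|\le20/\sqrt{12}<6$. The point lies in a tube, so $|u|\le2$, and all three factors in (4.6) are positive there. The first has a negative $Y$-derivative, and the other two are nonincreasing in $Y$. Hence $\nabla g\ne0$.

If $g_u\ne0$, adding a suitable small constant to $h$ is an admissible descent direction for $\psi$. If $g_u=0$ and $|v|\le2$, use the direction toward one of the affine designs with $z=(u,\pm3)$. In the remaining case, $g_u=0$ and $v>2$. The point then lies in the part of a tube around its initial ray, where $g_v>0$, and we use the affine design with $z=(u,0)$. Since $\psi(h)>0$, a small multiple of the chosen direction shows that $\theta(h)<0$. □

## 5. THE BEHAVIOR OF THE ALGORITHM

In this section $(u,v)=z_N(h)$, where $h$ and $N$ are the current design and mesh. We say that the algorithm is in *position $k$* if
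$$N=J_k,\qquad0.8<u<0.9,\qquad|v-L_k|<\ell_k/2,\qquad e(h)<\nu-1/k.$$

**Lemma 5.1.** From position $k\ge k_0$, the algorithm reaches position $k+1$ in $O(\rho_{k+1}^{-1}\log(1/\rho_{k+1}))$ iterations. On the way it constructs a design with $\psi=-2\delta$, $\theta\le-\delta$ and $f\le50.2$.

*Proof.* Write $\rho,\tau,\ell$ for $\rho_k,\tau_k,\ell_k$. Constants $C$ depend only on $\omega$ and the profiles, while $C_*$ may depend on all parameters except $k$ and $k_0$. The symbol $o(\cdot)$ refers to $k\to\infty$, uniformly in $k_0\le k$.

Each part of the proof is an induction over the steps: the estimates for the iterates already constructed place the next iterate in the stated region. We will see that the sum of $\rho(N)\Gamma$ over the whole cycle is $o(\ell)$. By (4.2c), $e(h)$ therefore stays below $\nu-1/(k+1)$, and Lemma 4.2 remains applicable.

*Part 1. The descent.* In Parts 1 and 2, extend $X$ and $Y$ to the plane by the affine formulas (4.5). Consider
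$$\mathcal D=\{Y\ge0,\ u\le0.95,\ 3\le X\le5\}\ \cup\ \{0\le Y\le20,\ -1\le X\le5\}.$$
Only three kinds of terms contribute to $g$ on $\mathcal D$.

- The term $-2\delta B^2$ is independent of $v$ there. On its support, $|\nabla g|\le C|\Psi|^{1/2}$.
- The initial rays of the tubes $j>k$ cross $\mathcal D$. In these tubes, $g\le(1+8\eta)\rho_j\le3\rho/4$, $|g_v|\le\eta\rho_j$ and $|\nabla g|\le C\rho/\ell$.
- The term $G_k$ contributes only for $Y\le21$, with $|\nabla g|\le C\rho/\ell$. It is independent of $v$ for $Y\ge15$.

Moreover,
$$g=\rho-\tau-\eta_k\rho\ell(Y-U)\qquad\text{for }-1\le Y\le20,\ -2\le X\le6.\tag{5.1}$$
Consequently, by (4.3) and (4.6), on the mesh $J_k$ we have
$$-\Psi\ge\tau+\tfrac12\eta_k\rho\ell Y\qquad\text{on }\mathcal D,\tag{5.2}$$
and $-\Psi\ge\rho/4$ off the support of $G_k$.

By (4.2e), every step from $\mathcal D\cap\{Y\ge1\}$ is accepted. Indeed, off the support of $G_k$ we have $F\le-\rho/8\le-\tau$, and on it
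$$F\le-(1-C\rho/\ell)(\tau+\eta\rho\ell/4)\le-\tau.$$

Each accepted step from $\mathcal D$ reduces $f_N$ by at least $|\Psi|/2$. To count these steps, put
$$Z=\tau/2+\tfrac12\eta_k\rho\,(f_N(h)-50+L_k).$$
Since $\tau\ge\varepsilon\Delta_N$, (4.1b) and (5.2) give $\tau/4\le Z\le\min\{|\Psi|,\rho\}$. Each step multiplies $Z$ by at most $1-\eta\rho/8$. The number of steps is therefore at most $n_*=C_*\rho^{-1}\log(1/\rho)$.

The total decrease in cost is bounded, so $\sum|\Psi|\le C$. By the Cauchy-Schwarz inequality,
$$\sum\rho\Gamma\le C\rho\,(1+n_*\rho/\ell+\sqrt{n_*})=o(\ell).\tag{5.3}$$

We next verify that the iterates stay in $\mathcal D$. By (4.1b), $u$ never exceeds an earlier value by more than $40\Delta_N=o(\ell)$. Steps have length $O(\nu)$ on the support of $B$, and $o(\ell)$ elsewhere.

At most $C\ell/\rho$ iterates lie in any one tube $j>k$, since each of their steps reduces $f_N$ by at least $\rho/8$. By (4.2b) and (5.3), the total change in $v$ before $Y$ first falls below $15$ is at most
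$$C(\ell/\rho)\sum_{j>k}\eta\rho_j+o(\ell)\le C\eta\ell+o(\ell)\le\ell/10.$$
Thus $3.4\le X\le4.6$ until then.

Afterward (5.1) applies, so $g_v=\eta_k\rho U_X\ge0$, and $g_v=0$ for $X\le0$. Hence $X$ cannot exceed an earlier value by more than $o(1)$, and cannot fall below $-o(1)$. Finally, an accepted step ends at a point where $g\le\rho-\tau$, and by (5.1) this keeps $Y\ge0$.

The iterates therefore stay in $\mathcal D$ until a step is rejected. Rejection occurs after at most $n_*$ steps, at a point with $0\le Y<1$.

Some iterate of the descent has $|u|\le1/8$. For this design, $g=-2\delta$ near $z(h)$, and $f(h)\le50.2$. The direction $d=-2\delta e_1$ gives $\theta(h)\le-2\delta+2\delta^2\le-\delta$.

*Part 2. The shift onto the track.* In the band $12\le Y\le13$, we have $g_u<0$, $\Gamma\le C\rho$, and
$$|\Psi|\le\tau+13\eta\rho\ell\le2\eta^2\rho.$$
Thus $|\dot u|\le3\eta^2\rho$ by (4.2a), and at least $\ell/(4\eta^2\rho)$ iterates lie in the band.

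If all of them had $X\ge1/10$, then (4.2b) would reduce $X$ by at least $c_0/(16\eta)-o(1)$. For small $\eta$ this exceeds $6$, which is impossible. Some iterate therefore has $X<1/10$, and so $|X|\le1/10+o(1)$ at the point of rejection.

*Part 3. Refinement and ascent.* We return to the tube coordinates and consider
$$\mathcal A=\{-1\le Y\le Y_k,\ |X|\le1/3\}.$$
Refinement moves $z_N(h)$ by $O(\rho)=o(\ell)$. On every finer mesh, the point of rejection therefore lies in $\mathcal A$ and has $Y<2$.

On $\mathcal A$, the last two factors of (4.6) equal $1$. For every $N\ge2J_k$,
$$\Psi\ge(1-\eta^2-7\eta-2^{-1/2})\rho\ge\rho/5.$$
The bounds on $U$ and on the curvature give $0.98\,\eta_k\rho\le|\nabla g|\le2\eta\rho$. For small $\eta$, this implies $|\nabla g|\le\omega\Psi$. Lemma 4.2 now yields
$$(\dot u,\dot v)=-(g_u,\sigma g_v)+O(\rho^2),\qquad F=-(1+O(\nu))|\nabla g|^2.\tag{5.4}$$

For $Y<2$ we have exactly $|\nabla g|=\eta_k\rho$. By (4.4), the step is rejected on every mesh strictly between $J_k$ and $J_{k+1}$. Since $0.98^2\cdot2^{1/4}>1$, every step from $\mathcal A$ is accepted on the mesh $J_{k+1}$.

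By (5.4), each step increases the arclength $\ell Y$ by at least $\eta\rho/4$. Thus there are at most $C_*/\rho$ steps in $\mathcal A$. The remainders in (5.4), and those from expanding $\ell X$ and $\ell Y$ to first order, are $O(\rho^2/\ell)$ per step. Their sum is $o(\ell)$, as is $\sum\rho(N)\Gamma$.

Apart from these remainders, $X$ changes as follows.

- On a straight leg outside $10\le Y\le15$, the gradient is parallel to the leg and to a coordinate axis. Hence $X$ does not change.
- For $10\le Y\le15$, a positive $X$ can only decrease, by $o(1)$ per step, and a nonpositive $X$ does not change.
- In a corner, $\nabla X\cdot\nabla g=0$, so $\ell X$ changes by at most $C\nu\eta\rho$ per step. There are at most $C\ell/(\eta\rho)$ such steps.

Therefore $|X|\le1/10+C\nu+o(1)\le1/4$ throughout. The iterates leave $\mathcal A$ through its end $Y=Y_k$.

*Part 4. The release.* Put $\rho'=\rho_{k+1}$ and consider the strip
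$$|v-L_{k+1}|\le\ell/3,\qquad0.8\le u\le L_k-50\ell.$$
Here $g$ depends only on $u$, and $\Gamma\le C\rho/\ell$.

Where $g>0$, property (iii) gives $g_u\ge\eta_k\rho$. By (4.2a) and (4.2d),
$$\dot u\le-(1-o(1))g_u,\qquad F\le-(1-C\nu)\eta_k^2\rho^2\le-\tau_{k+1}.$$
Where $g\le0$, we have $\Psi\le-\rho'$. By (4.2e), (4.3) and (4.1b), $F\le-\rho'/2\le-\tau_{k+1}$ and $\dot u\le-\rho'/4$.

Thus every step is accepted, and there are at most $C_*/\rho'$ of them. It follows that $\sum\rho'\Gamma\le C_*\rho/\ell=o(\ell)$, so $v$ changes by $o(\ell)$. The steps have length $o(1)$. Hence some iterate has $0.8<u<0.9$ and $|v-L_{k+1}|\le\ell/3<\ell_{k+1}/2$. This is position $k+1$. □

*Proof of Theorem 4.1(b,c).* Position $k_0$ defines a relatively open subset of $H_{J_{k_0}}$. It contains the affine design with $z(h)=(0.85,L_{k_0})$.

From this set the algorithm passes through every position. The designs supplied by Lemma 5.1 have an accumulation point, and (b) follows by continuity.

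In position $k+1$ the cost exceeds $50.7$, so each cycle adds one setback to a chain. If position $k$ is reached at iteration $n_k$, then
$$\mathcal S_\delta(n_k)\ge k-k_0,\qquad n_k=O(J_k^{1/2}\log J_k).$$
For $s<1$, the definition of the meshes gives $J_{k+1}\le C_*J_k^{1/s}$. Thus $\log J_k=O(s^{-k})$, and $\log\log n_k\le k\log(1/s)+O(1)$.

For $s=1$, the choice of $R$ gives $J_{k+1}=2J_k$, so $n_k=O(k2^{k/2})$. In both cases, (c) follows on taking $n_k\le n<n_{k+1}$. □

**Corollary 5.2.** Fix $a,b,\omega,\varepsilon$ and $s\in(0,1]$. All accumulation points of Algorithm 2.3 are stationary, for every problem satisfying Assumption 2.1 and every initialization, if and only if $s<1/2$. For $s\ge1/2$, the runs in Theorem 4.1 satisfy $\mathcal B_\delta(n)=\Theta(\Lambda_s(n))$ and $\mathcal S_\delta(n)\sim\Lambda_s(n)$. If also $s<1$, they satisfy
$$\mathcal S_\delta(n)=\frac{\log\log n}{\log(1/s)}+O(1).$$
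□

## 6. CONCLUSION

Under the standing assumptions of [4], the convergence theorem for cantilevers holds exactly for $s<1/2$. Summable discretization errors, a linear cost, smooth data and the absence of infeasible stationary points do not extend this range. For $1/2\le s<1$, the bound of Theorem 3.2 replaces the convergence theorem, and its leading constant for setbacks cannot be improved.

One guarantee survives for all these exponents. By (3.3) and Lemma 2.2(c), the designs at which the mesh is refined are asymptotically stationary. It is these designs that should be reported when $s\ge1/2$ and no constraint qualification is known.

The constraint in our example was built for the purpose. We leave open whether cycling can occur with the usual stress and deflection constraints alone.

## APPENDIX: PROOF OF LEMMA 4.2

Write $\rho=\rho(N)$ and $p=g_up_1+g_vp_2$. Note that $\Gamma\le3\nu$, and that
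$$T_N(h,d)=\max\{\langle p_0,d\rangle-\omega\Psi_+,\ \min\{\Psi,0\}+\langle p,d\rangle\}.\tag{A.1}$$
Let $\mathcal L$ be the set of continuous functions that are piecewise affine on the mesh, with slopes bounded by $20$. Let $\Pi$ be the $L_2$ projection onto $\mathcal L$.

First minimize the right side of (A.1), plus $\frac12\|d\|^2$, over $h+d\in\mathcal L$. The optimality conditions give
$$h+d=\Pi(h-\mu p_0-(1-\mu)p)$$
for some $\mu\in[0,1]$. The first entry of (A.1) is active if $\mu>0$, and the second is active if $\mu<1$.

Since $\Pi$ is nonexpansive, $\|d\|\le\min\{2,C(\mu+|\nabla g|)\}$. The mean of $h+d$ therefore lies in $[45,55]$, and the slope bound gives $h+d\in H_N$. Thus $d$ is also the minimizer in (2.3).

Put
$$\xi_1=-\mu-(1-\mu)g_u,\qquad\xi_2=-(1-\mu)g_v,\qquad\bar d=\Pi(h+\xi_1e_1+\xi_2e_2)-h.$$
By (4.1a),
$$\|d-\bar d\|\le C\rho(\mu+|\nabla g|).\tag{A.2}$$
The set $\mathcal L$ is invariant under the addition of constants, so $\langle\bar d,e_1\rangle=\xi_1$. Hence both $\dot u$ and $\langle p_0,d\rangle$ equal
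$$-\mu-g_u+O\big((\rho+|\nabla g|)(\mu+|\nabla g|)\big).$$

The first entry of (A.1) minus the second is therefore $-\mu-g_u-\kappa(\Psi)$, with an error of the same order. This difference is nonnegative if $\mu>0$, and so $\mu\le C\Gamma<1$. It follows that the difference is nonpositive, and that it vanishes if $\mu>0$. Hence
$$\mu=(-g_u-\kappa(\Psi))_++O((\rho+\Gamma)\Gamma),$$
which proves (4.2a).

Write $h=\bar h+w$, where $\bar h$ is the orthogonal projection of $h$ onto the affine functions, so that $\|w\|=e(h)$. The functions $\bar h\pm e_2$ have slopes bounded by $4\sqrt{12}<20$. By convexity,
$$h+\xi_1e_1+\xi_2e_2-|\xi_2|w=\xi_1e_1+(1-|\xi_2|)h+|\xi_2|\big(\bar h+\operatorname{sgn}(\xi_2)e_2\big)\in\mathcal L.$$
Therefore $\|\bar d-\xi_1e_1-\xi_2e_2\|\le\nu|\xi_2|$. With (A.2) and (4.1a), this proves (4.2b).

The affine function $\bar h+\xi_1e_1+\xi_2e_2$ also belongs to $\mathcal L$. By nonexpansiveness, its distance from $h+\bar d$ is at most $\|w\|$. With (A.2), this proves (4.2c).

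Let $T=T_N(h,d)$. Since $\theta_N(h)\le0$, we have $T\le-\frac12\|d\|^2$. Taylor's theorem gives
$$|F-T|\le C\nu\|d\|^2\le2C\nu|T|.$$
The second entry of (A.1) is active, so (4.2d) follows. For small $\nu$ we also obtain
$$F\le T+\tfrac12\|d\|^2=\theta_N(h)\le a\theta_N(h),$$
and hence $\lambda=1$.

Finally, suppose that $\Psi\le0$. The direction $\Psi e_1$ is admissible, and $\langle p_0,e_1\rangle=1$. Testing (2.3) with it gives $\theta_N(h)\le(1-C\Gamma)\Psi$. This proves (4.2e). □
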